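# Quadratic Reach: What Virtual Nodes and Expander Edges Add to Knowledge Graph Retrieval

Claude

*Autonomous unpublished manuscript*

## Abstract

Sparse Graph Transformers add a virtual node, expander edges, or both to a knowledge graph (KG), so that distant nodes can communicate. Whether this lets them follow longer chains of relations is a separate matter. The SeedER retriever uses such an encoder, but its analysis spends one layer per hop and uses neither addition. We determine exactly how many hops the architecture can trace. With a virtual node, $D$ layers answer every query of length $(D-1)^2+1$ on every relation-tracing graph. With one more hop, recall on a large random graph is no better than guessing. On $n$ nodes, this lower bound allows expander edges, unlimited width and precision at the real nodes, and $n^{1-\varepsilon}$ bits of virtual-node bandwidth. It holds up to depth proportional to $\log n$, which is the largest possible order. More precisely, consulting the virtual node at layer $i$ is worth exactly $2(i-1)$ hops, and in this range expander edges are worth none. For much longer queries, expander edges become the more useful addition.

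## 1 Introduction

Many questions put to a KG describe a walk. To find drugs that target a protein interacting with a given gene, a retriever starts at the gene and follows two relations in order. Shirzad et al. (2026) model such questions by *relation tracing*. They prove that precomputed embeddings need $\Omega(n\log n)$ bits per node, whereas a query-conditioned message-passing network traces $L$ relations with $L$ narrow layers.

Their retriever, SeedER, has more machinery than the second result uses. Its encoder is an Exphormer (Shirzad et al., 2023) with three or four layers, and its attention graph includes a virtual node, random expander edges, or both. A virtual node brings the diameter down to two, so the usual receptive-field argument gives no limit on the length of a query. Full attention, for comparison, follows a number of pointers exponential in its depth (Sanford et al., 2024). We therefore ask: **how many hops do these additions buy?**

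First, we show that one virtual node makes the reach quadratic in the depth. Three layers trace five hops, four layers trace ten, and $D$ layers trace $(D-1)^2+1$. The logarithmic-length queries that defeat dense retrieval thus need only $O(\sqrt{\log n})$ layers.

Next, we show that this count cannot be improved by a single hop. For a longer query on a random graph, the top $B$ nodes contain the answer with probability at most $B/n+o(1)$. This is our main result.

Finally, we compare the two additions. The virtual node gives the shallower network when $L\ll\log^2 n$, and expander edges do when $L\gg\log^2 n$.

## 2 Background and Problem Setting

A *relation-tracing graph* $G$ on $[n]$ is specified by permutations $\sigma_1,\dots,\sigma_k$, with an edge of type $j$ from each $v$ to $\sigma_j(v)$. A query $(s,r)$ consists of a source and a word $r\in[k]^L$. Its answer is $\sigma_r(s)=\sigma_{r_L}\circ\cdots\circ\sigma_{r_1}(s)$. A *random* graph has independent uniform permutations. A retriever scores the nodes and returns the set $R_B$ of the $B$ highest, breaking ties by identifier.

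In each layer of a sparse Graph Transformer, real nodes exchange messages in both directions along the edges of $G$ and of an auxiliary graph $H$. Nodes know their identifiers and the query. In a set $I\subseteq[D]$ of *global layers*, a virtual node also attends to all real nodes and shares the rounded result. Definition A.1 gives the formal model. Our results are stated in terms of

$$P=\sum_{i\in I}2(i-1).$$

SeedER discards the last state of its virtual node, which corresponds to $I=[D-1]$ and $D+P=(D-1)^2+1$. If the scoring head can read that state, then $I=[D]$ and $D+P=D^2$.

## 3 Related Work

Virtual nodes can approximate linear attention (Cai et al., 2023), and are incomparable with self-attention in uniform expressivity (Rosenbluth et al., 2024). Loukas (2020) derives depth–width bounds for message passing from distributed computing, and Marcoccia (2026) bounds how many associations a virtual node can relay. Sanford et al. (2024) use pointer chasing to prove lower bounds for efficient sequence models. Their pointers are token contents, so the model cannot pass messages along them as it can here.

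The closest work concerns distributed random walks. Das Sarma et al. (2010) obtain a square-root speedup by preparing short walks in parallel and stitching them together, and our construction adapts this idea. Nanongkai et al. (2011) nearly match that speedup with a lower bound, by embedding pointer chasing in purpose-built networks of parallel paths. We use that idea as well.

Our setting differs in that the graph is random and may be overlaid with an expander of unlimited bandwidth, so there is no narrow cut to exploit. We also obtain the exact threshold, and chance-level recall beyond it. Our round elimination follows Nisan and Wigderson (1993); see Assadi and N (2021) for a multiparty version with permutations.

## 4 Tracing with a virtual node

> **Informal version of Theorem A.2.** A $D$-layer softmax-attention network traces every query of length at most $D+P$, on any candidate subgraph containing the path. Beyond the query encoding, it needs $O(D\log n)$ bits per node. It does not use expander edges.

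Split the query into one segment for each global layer, followed by $D$ final relations. The segment for layer $i$ has length $2(i-1)$.

A node does not know whether it lies on the path, but it can prepare for that possibility. During the first $i-1$ layers, each node learns where segment $i$ would begin and end if that node were its midpoint. At layer $i$, it offers the beginning as an attention key and the end as a value. The virtual node knows where the path has arrived, so one lookup crosses the whole segment.

Later global layers are therefore more valuable than earlier ones. A model that can afford only a few gains the most reach by placing them last.

## 5 Failure at one more hop

> **Informal version of Theorems B.1 and B.2.** Fix $k$, the degree of $H$, and $\varepsilon>0$. Let the virtual node receive at most $n^{1-\varepsilon}$ bits per layer, and let $D\le c\log n$ for a small constant $c>0$. On a random graph, every query of length $D+P+1$ has expected Recall@$B$ at most $B/n+o(1)$.
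>
> The virtual node itself has an effective receptive field of radius $P$: the nodes farther from the source look to it like independent uniform samples.

The model covers many virtual nodes, arbitrarily connected to one another. It also covers message passing combined with kernelized linear attention whose global sums are rounded.

To prove the bound, we trace the same word from many random decoy sources. Most of the resulting paths stay far apart, even with expander edges. We cut these paths at a few positions and reconnect them at random, which preserves the distribution of the graph. The gaps between cuts grow just fast enough that the network can resolve only one cut per global layer. At the end, it cannot tell the answer from a decoy's endpoint.

## 6 When expander edges help

The restriction to logarithmic depth is necessary. After $O(\log n)$ layers, sufficiently wide nodes can collect the entire KG through the expander. Table 1 gives the resulting comparison.

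| Additions to the KG | Least depth for all queries of length at most $L$ |
|---|---|
| None | $L$ |
| Virtual node | $1+\lceil\sqrt{L-1}\rceil$ |
| Expander edges | $L$ if $L\le c\log n$, and $\Theta(\log n)$ otherwise |
| Both | $1+\lceil\sqrt{L-1}\rceil$ if $L\le c\log^2 n$, and $\Theta(\log n)$ otherwise |

*Table 1: Worst-case depth for $2\le L\le n^{1/25}$, with unrestricted real nodes and a virtual node of polylogarithmic bandwidth (Corollary C.1).*

The advantage of expanders on long queries does not depend on enormous width. Standard routing gives depth $O(\log n\log L)$ with states of $O((L+\log n)\log n)$ bits (Proposition C.2).

## 7 Conclusion, Limitations, & Future Work

Up to logarithmic depth, a sparse Graph Transformer can trace exactly $D+\sum_{i\in I}2(i-1)$ relations.

These results concern expressivity, and we have not tested whether training finds the construction. It needs node identifiers, which the construction of Shirzad et al. (2026) avoids. The lower bound is asymptotic and says nothing about SeedER's 500-node subgraphs. It also excludes input features computed from the graph, such as hop labels or Laplacian eigenvectors.

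Two questions remain open. Can some other fixed attention pattern with $O(n)$ edges exceed quadratic reach at these depths? Can quadratic reach be attained with only $O(\log n)$ working bits per node?

# Appendix

## A Query-conditioned tracing with a virtual node

**Definition A.1 (Sparse Graph Transformers).** A network has depth $D\ge1$, global layers $I\subseteq[D]$, $w\ge1$ channels, precision $p\ge1$, and an auxiliary multigraph $H$ on $[n]$ of maximum degree $\Delta$. Let $\Gamma$ be the undirected multigraph formed by the edges of $G$ and $H$. Initially $h_v^{(0)}=v$ and $z^{(0)}$ is empty. Layer $i$ has two steps.

1. If $i\in I$, each channel assigns every node a weight $\alpha_v\ge0$ and a value $\xi_v\in\mathbb R$, both functions of $(h_v^{(i-1)},z^{(i-1)})$. It computes
$$\sum_v\alpha_v\xi_v\Big/\sum_v\alpha_v$$
exactly, with $0/0=0$. It reports which interval contains the result, in a fixed partition of $\mathbb R$ into at most $2^p$ intervals. Appending the $w$ reports to $z^{(i-1)}$ gives $z^{(i)}$. If $i\notin I$, then $z^{(i)}=z^{(i-1)}$.
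2. Each $h_v^{(i)}$ is a function of $h_v^{(i-1)}$, of $z^{(i)}$, and of the previous states of the neighbors of $v$ in $\Gamma$, together with edge types and directions.

The score of $v$ is a function of $h_v^{(D)}$. All these functions are arbitrary, and may depend on the layer, the node's identifier, the query, and $H$. The network may be random, provided it is independent of $G$. We write $Z=z^{(D)}$.

Softmax attention takes $\alpha_v$ to be the exponential of a logit, and mean pooling takes $\alpha_v=1$. A self-loop at the virtual node can be absorbed into one node's contribution. Some rounding is necessary, since an exact real number could encode all of $G$.

**Theorem A.2.** *For all $n,k,D,I$, there is a network with $w=\lceil\log_2n\rceil+1$, $p=1$, and no auxiliary edges that has the following property. Take a query $(s,r)$ of length at most $D+P$, and any subgraph containing $s$ of any relation-tracing graph. The network gives score $1$ to $\sigma_r(s)$ if the subgraph contains the tracing path, and score $0$ in all other cases. It uses softmax attention with finite logits, ReLU updates, and binary states of width $O((D+P)k+D\log n)$.*

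*Proof.* Pad $r$ to length $D+P$ with an identity relation, implemented by self-messages. Give its one-hot encoding to all nodes. Encode identifiers as $w$-bit strings beginning with $1$, and use the zero string for "undefined."

We use one selection operation throughout. Suppose there are at most $N$ messages, each with a bit string and an integer mismatch $\mu\ge0$, and at most one has $\mu=0$. Add a default self-message with the zero string and $\mu=1/2$. With logits $-2\ln(4N)\mu$, the message of least mismatch receives weight at least $4/5$. The rounding map
$$y\mapsto2(y-\tfrac14)_+-2(y-\tfrac34)_+$$
of Shirzad et al. (2026, Theorem C.6) then recovers its bits exactly.

In particular, one attention head lets each node copy a register from its neighbor along a specified relation and direction. It receives zero if that edge is absent.

For $i\in I$, let $e_i=\sum_{i'\in I,\,i'<i}2(i'-1)$. Segment $i$ consists of positions $e_i+1,\dots,e_i+2(i-1)$ of $r$. Each node has registers $\mathsf K_i$ and $\mathsf V_i$, initialized to its identifier. At layers $l=1,\dots,i-1$, update
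$$\mathsf K_i(v)\leftarrow\mathsf K_i\big(\sigma^{-1}_{r_{e_i+l}}(v)\big),\qquad \mathsf V_i(v)\leftarrow\mathsf V_i\big(\sigma_{r_{e_i+2i-1-l}}(v)\big).$$
After layer $i-1$, these registers name the first and last nodes of the walk that spells segment $i$ and has midpoint $v$. A register is zero if its half of the walk is missing. The nonzero keys $\mathsf K_i(v)$ are distinct, because the relations are permutations.

The virtual node holds a pointer $c$, initially the identifier of $s$. At layer $i\in I$, it replaces $c$ by selecting among the values $\mathsf V_i(v)$ with mismatch $\mu(c,\mathsf K_i(v))$, where
$$\mu(c,y)=\operatorname{Ham}(c,y)+1-y_1.$$
This mismatch is affine in each binary argument, so it is an attention logit up to scale. It vanishes exactly when $c=y\ne0$. By induction, $c$ now names the node at the end of segment $i$, or is zero if the path is broken by then.

One further register $\mathsf K_*$ is updated like $\mathsf K_i$, over all $D$ layers, using the last $D$ letters. The score $(1-\mu(c,\mathsf K_*(v)))_+$ has the claimed property. If $D\notin I$, the final pointer reaches the real nodes as an ordinary message in layer $D$. ∎

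## B A hard problem for sparse Graph Transformers

Throughout this appendix, $G$ is random and $O(\cdot)$ hides absolute constants. Put
$$\lambda=2k+\Delta-1,\qquad b=w(p+\log_2n),\qquad\kappa=\frac{b\,\lambda^{2D}}n.$$

**Theorem B.1.** *For every network, every $B$, and every query $(s,r)$ of length $L>D+P$,*
$$\Pr\big[\sigma_r(s)\in R_B\big]\le\frac Bn+O\big(L^2D^2\kappa^{1/5}\big).$$

The second result applies to any finite pattern of walks from the source. A word in the relations and their inverses is *reduced* if no letter is adjacent to its inverse.

**Theorem B.2.** *Fix a network and a query with source $s$. Let $\mathcal T$ be a prefix-closed set of $\tau$ reduced words. In the tuple $\big(Z,(\sigma_g(s))_{g\in\mathcal T}\big)$, replace each $\sigma_g(s)$ with $|g|>P$ by an independent uniform node. The law of the tuple changes by $O(\tau^3D^2\kappa^{1/5})$ in total variation.*

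### B.1 Decoys and rewiring

Condition on the network's randomness. Fix $\mathcal T$ and a depth $q>P$ at which it has $\nu\ge1$ words. Set
$$\delta=\tau^2D^2\kappa^{1/5},\qquad W=\lceil b\kappa^{-4/5}\rceil.$$
We may assume $\delta\le1/8$, since otherwise the bounds are trivial. Using $1/n\le\kappa\le1$, we have $w,D\le n$ and
$$b/W\le\kappa^{4/5},\qquad W\lambda^{2D}/n\le2\kappa^{1/5},\qquad W\tau+2D\le n/2.\tag{1}$$
Degrees in $\Gamma$ are at most $\lambda+1$. Hence at most $2\lambda^l$ non-backtracking walks of length $l$ leave any node.

Let $s_1=s$, and draw $s_2,\dots,s_W$ uniformly and independently of each other and of $G$. *Copy* $x$ consists of the nodes $u(x,g)=\sigma_g(s_x)$ for $g\in\mathcal T$, together with the edges used to trace them. Let $\Gamma^-$ be $\Gamma$ with the edges of all copies deleted. Call copy $x$ *isolated* if
$$d_{\Gamma^-}\big(u(x,g),u(x',g')\big)>2D\quad\text{for all }g\text{ and all }(x',g')\ne(x,g).$$

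Let $X$ be the set of isolated copies, and put $N=|X|$ and $U_g=\{u(x,g):x\in X\}$. The sets $U_g$ are disjoint and have size $N$. Write $g^-$ for a nonempty word $g$ without its last letter. The edges of the isolated copies form bijections $\pi_g:U_{g^-}\to U_g$.

List $I\setminus\{1\}$ as $i_1<\dots<i_m$, and define
$$q_m=q,\qquad q_{j-1}=q_j-2(i_j-1).$$
Then $q_0=q-P\ge1$. For $0\le j\le m$, define the $j$th *cut*, its endpoints, and its *pointer* by
$$\Pi_j=(\pi_g)_{|g|=q_j},\qquad C_j=\bigcup_{|g|=q_j}(U_{g^-}\cup U_g),\qquad a_j=(\sigma_g(s))_{|g|=q_j}.$$
To *rewire* $G$, replace the bijections in the cuts by arbitrary bijections between the same sets, keeping their relation types and directions.

**Lemma B.3.** *For fixed sources, rewiring is an equivalence relation that preserves $X$ and every $U_g$. Let $\mathcal K$ record the sources and the class of $G$. Let $\bar d$ be distance in the union of the graphs $\Gamma$ over this class.*

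1. *Given $\mathcal K$, the bijections in the cuts are independent and uniform.*
2. *For $g,g'\in\mathcal T$, we have $\bar d(U_g,U_{g'})\ge\min\{\,\big||g|-|g'|\big|,\ 2D+1\}$.*
3. *Fix $\mathcal K$ and the reports supplied to the real nodes. Then $h_v^{(i)}$ depends only on the cuts $\Pi_j$ with $\bar d(v,C_j)<i$.*

*Proof.* Rewiring keeps each relation a permutation. Copies outside $X$ avoid every $U_g$, so they are unchanged. By induction on $|g|$, the copies in $X$ still occupy $U_g$ bijectively. Thus $\Gamma^-$ and the multiset of nodes $u(x,g)$ are unchanged, and the same copies remain isolated. A class therefore contains exactly one graph for each choice of cut bijections. Since $G$ is uniform, part 1 follows.

For part 2, consider a walk of length at most $2D$ starting in $U=\bigcup_gU_g$. A run of $\Gamma^-$ edges from a node of $U$ to a node of any copy must end where it began, by isolation. Every other edge at a node of $U$ stays in $U$ and changes the depth by one.

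Part 3 follows by induction on $i$, since the edges at $v$ depend on $\Pi_j$ only if $v\in C_j$. ∎

### B.2 Hardness of retrieval

Both theorems follow from the next lemma, which says that the last pointer can be exchanged for a decoy.

**Lemma B.4.** *We have $\Pr[1\notin X]=O(\delta)$. There are also a transcript $M$ and a random tuple $\tilde a$ with the following properties.*

1. *$(\mathcal K,M)$ determines a guess $\hat Z$ with $\Pr[\hat Z\ne Z]\le1/n$.*
2. *The laws of $(\mathcal K,M,\Pi_{<m},a_m)$ and $(\mathcal K,M,\Pi_{<m},\tilde a)$ differ by $O(\delta)$ in total variation.*
3. *The law of $(G,\tilde a)$ is within $O(\nu\delta)$ of that of $G$ together with $\nu$ independent uniform nodes.*

*Proof of Theorem B.1.* Let $\mathcal T$ consist of the prefixes of $r$, and take $q=L-D$. Then $\tau=L+1$ and $\nu=1$. Following the last $D$ letters from $a_m$ gives the answer $t$. Let $\tilde t$ be the result of following them from $\tilde a$. On the isolated copies, this map is determined by $\mathcal K$.

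Let $V_0$ contain the nodes at $\bar d$-distance at least $D$ from every $C_j$. By Lemma B.3, $U_r\subseteq V_0$, and the scores on $V_0$ are functions of $(\mathcal K,Z)$. A shortest path to $\bigcup_jC_j$ uses no cut edge, so it lies in $\Gamma$. Since $m+1\le D$, the number of nodes outside $V_0$ is at most
$$B'=2WD\cdot2D\lambda^D=O(\delta n).$$

Let $\hat R$ be the top $B$ nodes of $V_0$ when their scores are computed using $\hat Z$. It is a function of $(\mathcal K,M)$. When $\hat Z=Z$, we have $R_B\cap V_0\subseteq\hat R\subseteq R_{B+B'}$. As $1/n\le\delta$, Lemma B.4 gives
$$\begin{aligned}\Pr[t\in R_B]&\le\Pr[t\in\hat R]+O(\delta)\le\Pr[\tilde t\in\hat R]+O(\delta)\\&\le\Pr[\tilde t\in R_{B+B'}]+O(\delta)\le\frac{B+B'}n+O(\delta).\end{aligned}$$
The last step uses part 3 and the fact that a permutation maps a uniform node to a uniform node. ∎

*Proof of Theorem B.2.* When $1\in X$, the nodes $\sigma_g(s)$ with $|g|<q$ are functions of $(\mathcal K,\Pi_{<m})$. Lemma B.4 therefore lets us replace the nodes at depth $q$ by independent uniform nodes, jointly with $Z$ and all shallower nodes, at cost $O(\nu\delta)$. Apply this at each depth $q>P$, deepest first. The values of $\nu$ sum to at most $\tau$. ∎

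### B.3 Simulating the virtual node

*Proof of Lemma B.4.* By Lemma B.5 below, each copy fails to be isolated with probability $O(\delta)$. Markov's inequality then shows that, except with probability $O(\delta)$,
$$1\in X\quad\text{and}\quad N\ge W/2.\tag{2}$$

**The transcript.** Condition on $\mathcal K$. Reports from layer $1$ do not depend on $G$. We simulate global layer $i_l$ by round $l$ of a simultaneous-message protocol, for $l=1,\dots,m$.

The states read in round $l$ depend only on earlier reports and on cuts within distance $i_l-2$. If a node is that close to both $C_j$ and $C_{j'}$, where $j<j'$, then Lemma B.3 gives
$$2i_{j'}-3\le\bar d(C_j,C_{j'})\le2i_l-4.$$
This forces $j'<l$. We can therefore assign each node to one of the *blocks*
$$\Pi_{<l},\ \Pi_l,\ \Pi_{l+1},\ \dots,\ \Pi_m,$$
so that its state is determined by that block and the earlier reports.

In round $l$, each block sends a message that depends on that block and on the preceding transcript $M_{l-1}$. Every block of an earlier round lies within a current block. Fixing the transcript therefore imposes separate conditions on the current blocks, and they remain independent given $M_{l-1}$.

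For each channel, a block computes the sum of $(\alpha_v\xi_v,\alpha_v)\in\mathbb R^2$ over its nodes, using the reports decoded so far. If $(y_1,y_2)$ is the total over blocks, the report is determined by the signs of $y_2$ and of $y_1-\theta y_2$, where $\theta$ ranges over the interval endpoints. Apply Lemma B.6 conditionally on $M_{l-1}$, with $Q\le2^p$ and $\eta=1/(nwD)$. Each block then sends $O(p+\log n)$ bits per channel.

The full transcript $M=M_m$ has length at most $J=O(D^2b)$. The simulation agrees with the network unless some decoding fails, which has probability at most $1/n$. This proves part 1.

**One cut per round.** Suppose the class satisfies (2). Define
$$\epsilon_l=\mathbb E\,d_{\mathrm{TV}}\big(\operatorname{Law}(a_l\mid M_l,\Pi_{<l}),\ \mathrm{Unif}\big),$$
where the uniform law is on $\prod_{|g|=q_l}U_g$. Since $M_0$ is empty, $\epsilon_0=0$.

For $y\in\prod_{|g|=q_{l-1}}U_g$, let $\Pi_l(y)$ be the tuple obtained by following the fixed bijections to depth $q_l-1$ and then crossing cut $l$. Thus $a_l=\Pi_l(a_{l-1})$, and $a_{l-1}$ is a function of $\Pi_{<l}$.

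Let $S$ consist of $M_{l-1}$ and the message of block $\Pi_l$ in round $l$. Conditional independence of the blocks gives
$$\operatorname{Law}(\Pi_l\mid M_l,\Pi_{<l})=\operatorname{Law}(\Pi_l\mid S),\qquad\operatorname{Law}(a_{l-1}\mid S)=\operatorname{Law}(a_{l-1}\mid M_{l-1}).$$
Put $f(y,S)=d_{\mathrm{TV}}(\operatorname{Law}(\Pi_l(y)\mid S),\mathrm{Unif})\in[0,1]$. The first identity says that $\epsilon_l=\mathbb Ef(a_{l-1},S)$. By the second identity and convexity, replacing $a_{l-1}$ with an independent uniform $y$ changes this expectation by at most $\epsilon_{l-1}$. Lemma B.7 now yields
$$\epsilon_l\le\epsilon_{l-1}+2\sqrt\tau\,(J/N)^{1/4}.$$
By (1) and (2), $\epsilon_m=O(D^{3/2}\tau^{1/2}\kappa^{1/5})=O(\delta)$.

**The decoy.** For each word $g$ of length $q$, draw an independent uniform $x_g\in[W]$. If $x_g\notin X$ and $X$ is nonempty, redraw it uniformly from $X$. Set $\tilde a_g=u(x_g,g)$. Given $G$ and the sources, $\tilde a$ is uniform on $\prod_{|g|=q}U_g$ whenever (2) holds. Part 2 follows from the bound on $\epsilon_m$.

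A redraw occurs with probability $O(\nu\delta)$. The original indices are distinct and different from $1$ except with probability $\nu^2/W=O(\nu\delta)$. For any such indices, the nodes $\sigma_g(s_{x_g})$ are independent and uniform given $G$. This proves part 3. ∎

**Lemma B.5 (Isolation).** *Each copy fails to be isolated with probability $O(W\tau^2D^2\lambda^{2D}/n)=O(\delta)$.*

*Proof.* A failure for copy $x$ is witnessed by a simple path in $\Gamma^-$, possibly of length zero, from some $u(x,g)$ to some $u(x',g')$. Balls of radius $2D$ have at most $\beta=2(2D+1)\lambda^{2D}$ nodes. There are three cases.

Suppose the path lies in $H$ and $x'\ne x$. Given $G$, one endpoint is uniform and independent of the other. A union bound gives probability at most $W\tau^2\beta/n$.

Suppose it lies in $H$ and $x'=x$. Reveal this copy in order of word length. While its nodes are distinct, the next edge is unrevealed, because the words are reduced. That edge's endpoint is uniform among at least $n/2$ nodes. The probability of ever landing within $H$-distance $2D$ of an earlier node is at most $2\tau^2\beta/n$.

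Otherwise, split the path just after its last edge of $G$. Describe the first part by its successive edge choices from $u(x,g)$, and the second by its choices in $H$ backwards from $u(x',g')$. Including $g,x',g'$, there are at most $4W\tau^2(2D+1)^2\lambda^{2D}$ descriptions.

Fix a description, reveal all copies, and follow the first part, revealing edges as needed. For this to be a witness, its last edge must be unrevealed when reached, since it is neither a copy edge nor an earlier edge of the path. It must also land on the node already specified by the second part. By (1), this has probability at most $2/n$. ∎

The next lemma is why attention may use exact arithmetic. It applies the link between VC dimension and communication under product distributions (Kremer et al., 1999).

**Lemma B.6.** *Let $Y_1,\dots,Y_d$ be independent, finitely supported points in $\mathbb R^2$. Let $\ell_1,\dots,\ell_Q$ be linear functionals, and let $0<\eta\le1/2$. There are maps $\psi_j$, each taking $(dQ/\eta)^{O(1)}$ values, such that the signs of all $\ell_e(\sum_jY_j)$ can be decoded from $(\psi_j(Y_j))_j$ with error probability at most $\eta$.*

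*Proof.* We use the ε-net theorem (Haussler and Welzl, 1987). For a set family of bounded VC dimension, a finitely supported probability measure, and $\gamma\le1/2$, some $O(\gamma^{-1}\log\gamma^{-1})$ points meet every set of measure greater than $\gamma$.

Fix $j$, and consider the random affine function $\phi(y)=\ell_e(y+\sum_{j'\ne j}Y_{j'})$, with $e$ uniform in $[Q]$. For $y,y'\in\mathbb R^2$, the set $\{\phi:\operatorname{sgn}\phi(y)\ne\operatorname{sgn}\phi(y')\}$ is a Boolean combination of four halfspaces in $\mathbb R^3$. These sets therefore have bounded VC dimension.

Take a net with $\gamma=\eta/(dQ)$, and let $\psi_j(y)$ list the signs of its members at $y$. The number of sign patterns in the plane is at most quadratic in the size of the net. If $\psi_j(y)=\psi_j(y')$, then exchanging $y$ for $y'$ alters some sign of the total with probability at most $Q\gamma=\eta/d$.

Independently for each $j$, resample $Y'_j$ from the law of $Y_j$ given $\psi_j(Y_j)$. Exchange the summands one at a time. At step $j$, the other summands have their original joint law and are independent of $(Y_j,Y'_j)$. The signs for $\sum_jY'_j$ thus give a randomized decoder with error at most $\eta$. Fix its best random choices. ∎

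**Lemma B.7 (Entropy bound).** *Fix $\mathcal K$ with $N\ge1$. Let $S$ have entropy at most $J$ nats, where $J\ge1$, and let $y$ be uniform and independent of $(\Pi_l,S)$. Then $\mathbb Ef(y,S)\le2\sqrt\tau\,(J/N)^{1/4}$.*

*Proof.* Assume $J\le N/16$, since otherwise the bound exceeds one. Put $t=\lceil\sqrt{JN}\rceil\le N/2$, and let $\nu_l\le\tau$ be the number of bijections in $\Pi_l$.

Independently of $(\Pi_l,S)$, draw tuples $y^1,\dots,y^t$ by sampling without replacement in each coordinate. Given these tuples, their images under $\Pi_l$ have joint entropy at least $t\nu_l\ln(N-t)$. Conditioning on $S$ removes at most $J$. By subadditivity,
$$\mathrm H(\Pi_l(y)\mid y,S)\ge\nu_l\ln(N-t)-J/t.$$
The expected relative entropy from uniform is therefore at most
$$\nu_l\ln\frac N{N-t}+\frac Jt\le\frac{2\tau t}N+\frac Jt\le5\tau\sqrt{J/N}.$$
Pinsker's and Jensen's inequalities give the claim. ∎

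## C Long queries

**Corollary C.1.** *Fix $k$. Let the expander have bounded degree and diameter $O(\log n)$. Let the virtual node have $I=[D-1]$ and polylogarithmic $w$ and $p$, with $w\ge\lceil\log_2n\rceil+1$. For some $c>0$, all large $n$, and $2\le L\le n^{1/25}$, Table 1 gives the least depth that ranks the answer first on every graph and every query of length at most $L$.*

*Proof.* Theorem A.2 gives the exact upper bounds. With the expander, every node can learn all of $G$ in $\operatorname{diam}(H)+1$ layers.

For the lower bounds, suppose $D+P<L$, and use a query of length $D+P+1\le D^2+1$. With the expander, Theorem B.1 gives success probability $o(1)$ whenever $\lambda^{2D}\le\sqrt n$. This proves the last two rows.

Without the expander, take all $k$ relations equal to one uniform permutation. The network can then be simulated on a graph with one relation, for which $\lambda=1$. Its success probability is at most $1/n+O(L^4(b/n)^{1/5})=o(1)$. ∎

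The last result combines pointer doubling with a standard variant of randomized routing (Valiant, 1982).

**Proposition C.2.** *Let $H$ be regular, with the spectral gap of its lazy random walk bounded below by a constant, and let $2\le L\le n$. A randomized network with $I=\emptyset$, depth $O(\log n\log L)$, and states of $O((L+\log n)\log n)$ bits answers any given query of length at most $L$ on any relation-tracing graph, with probability at least $1-1/n$.*

*Proof.* Pad the query to a power of two. Each node stores its predecessor and successor under each block of the query, starting with blocks of length one. To merge two consecutive blocks, a node introduces its predecessor under the first and its successor under the second to each other. There are $O(\log L)$ stages. In each, every node originates and receives at most $2L$ packets of $O(\log n)$ bits.

Let $A$ be the lazy walk matrix of $H$. Choose $t_0=O(\log n)$ so that all entries of $A^t$ lie in $[\frac1{2n},\frac3{2n}]$ for $t\ge t_0$. Route each packet from its origin $u$ to its destination $v$ along an independent lazy walk, conditioned to be at $v$ at time $2t_0$. This conditioned walk is Markov, so each node can sample the next step. At time $t\le t_0$, the packet is at $x$ with probability
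$$\frac{A^t(u,x)\,A^{2t_0-t}(x,v)}{A^{2t_0}(u,v)}\le3A^t(u,x).$$
Since $A$ is doubly stochastic, the expected number of packets at $x$ is at most $6L$. Summing over destinations gives the same bound for $t\ge t_0$. By Chernoff and union bounds, all loads are $O(L+\log n)$ with probability at least $1-1/n$.

After the last stage, the answer is the unique node whose predecessor under the whole query is $s$. ∎
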